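\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ECI}{\textup{\textsc{ECI}}}
\newcommand{\FECI}{\textup{\textsc{Fair ECI}}}
\newcommand{\KS}{\textup{\textsc{\#Knapsack}}}
\newcommand{\sharpP}{\ensuremath{\#\mathsf{P}}}
\DeclareMathOperator{\fes}{fes}
\DeclareMathOperator{\fvs}{fvs}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\size}{size}
\newcommand{\defproblem}[3]{\par\medskip\noindent
\fbox{\begin{minipage}{0.9\textwidth}#1\\
\textbf{Input:} #2\\ \textbf{Task:} #3\end{minipage}}\par\medskip}

\title{Inconsistent Planning: Every task graph hides a knapsack}
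\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A present-biased agent gives today's effort more weight than tomorrow's. Dementiev, Fomin, and Ignatiev (2021) let such an agent break ties at random, and proved that computing the distribution of the resulting \emph{cost of irrationality} is \sharpP-hard. Their proof uses one family of task graphs, the chains of diamonds.

We prove a version of this theorem for every task graph. For any fixed rational bias $0<\beta<1$ and any simple acyclic graph with $N$ paths from the start to the target, counting the solutions of a knapsack with at most $\frac1{96}\log_2N$ items reduces in polynomial time to evaluating the distribution function on that very graph, with ties broken by fair coins. We also evaluate this function in time $\sqrt N$ times a polynomial. Hence the problem is \sharpP-hard on every efficiently constructible family with exponentially many paths. If counting knapsack solutions needs circuits of size exponential in the number of items, then the problem is polynomial on a class of graphs exactly when the class has polynomially many paths. For circuits and uniform tie-breaking, this criterion is equivalent to the assumption.
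\end{abstract}

\section{Introduction}

People often make a plan and then depart from it, although they have learned nothing new. Behavioral economics traces much of this to \emph{present bias}: an effort looks smaller when it lies in the future~\cite{Akerlof,OR}. Kleinberg and Oren~\cite{KO} turned this idea into a model of an agent walking through a weighted graph of tasks. Dementiev, Fomin, and Ignatiev~\cite{DFI} observed that the outcome can depend heavily on how the agent chooses between actions that look equally good. They made this choice random, and showed that the chance of staying within a budget is then hard to compute. A task designer, however, works with a particular graph. On which graphs is the computation hard? We begin with a small instance.

\medskip\noindent\textbf{Example.}
Alice has three days to prepare a talk. On Monday she reads up on one of two topics $a_1,a_2$, which takes $2$ hours or $1$ hour. On Tuesday she drafts the talk in one of two formats $b_1,b_2$. This takes $3$ hours or $1$ hour for the first topic, and $5$ or $3$ hours for the second. On Wednesday she rehearses, for $2$ hours in the first format and $6$ in the second. She counts every future hour as half an hour. Then both topics look like $4.5$ hours of work on Monday, and the two formats look equally good on Tuesday. So she tosses two coins and works $7$, $8$, $9$, or $10$ hours in total.

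\medskip\noindent\textbf{The Model.}
A \emph{task graph} is a directed acyclic graph $G$ on $n$ vertices with a start $s$ and a target $t\ne s$. As in~\cite{DFI}, there are no parallel arcs. Vertices that lie on no $s$-$t$ path play no role, and we assume there are none. We write $N_G(u,v)$ for the number of $u$-$v$ paths and put $N(G)=N_G(s,t)\le 2^{n}$. Logarithms are binary.

A \emph{time-inconsistent planning model} $M=(G,w,s,t,p,\beta)$ has three further ingredients.
\begin{itemize}
\item The arcs have non-negative integer weights $w$. We denote the distance from $u$ to $v$ by $d(u,v)$ and assume $d(s,t)>0$.
\item The present bias is a rational $\beta\in(0,1]$. The \emph{perceived cost} of an arc $uv$ is $w(uv)+\beta\, d(v,t)$. The arc is \emph{admissible} if no arc leaving $u$ has a smaller perceived cost.
\item For each $u\neq t$, the rational numbers $p(u,v)$ form a probability distribution on the admissible arcs leaving~$u$. The model is \emph{fair} if all these distributions are uniform.
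\end{itemize}
The agent walks from $s$ to $t$ with transition probabilities $p$. Let $C_\beta$ be the weight of the path taken.

\begin{definition}[Cost of irrationality~\cite{DFI}]
The \emph{cost of irrationality} of $M$ is the random variable $X_\beta=C_\beta/d(s,t)$.
\end{definition}

\noindent\textbf{Example cont.}
Alice's graph has the four paths $s\,a_i\,b_j\,t$, with costs $c_{11}=7$, $c_{21}=8$, $c_{12}=9$, and $c_{22}=10$. Thus $\Pr(X_\beta\le 8/7)=1/2$. Notice that $c_{11}+c_{22}=c_{12}+c_{21}$. This holds for all weights that make the four arcs $a_ib_j$ admissible, since $w(a_ib_j)+\beta d(b_j,t)$ is then independent of $j$. So ties impose equations on the weights, and a reduction that must work on a prescribed graph cannot choose them freely.

\medskip\noindent\textbf{Our contribution.}
We study the problem introduced in~\cite{DFI}.

\defproblem{\textsc{Estimating the Cost of Irrationality} (\ECI)}{A model $M=(G,w,s,t,p,\beta)$ and a rational $W\ge0$.}{Compute $\Pr(X_\beta\le W)$.}

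For all hardness results we fix an arbitrary rational $\beta\in(0,1)$, and \FECI{} is the restriction to fair models with this bias. The length of an instance is denoted by $|I|$.

The main hardness theorem of~\cite[Theorem~2]{DFI} says that \ECI{} is \sharpP-hard. Its proof encodes $k$ numbers in a chain of $k$ diamonds, a graph with $2^k$ paths. (A diamond consists of two paths of two arcs with common ends.) Our main result says that, up to a constant factor in $k$, every graph with that many paths serves equally well.
\begin{itemize}
\item For every task graph $G$, counting the solutions of a knapsack with at most $\frac1{96}\log N(G)$ items reduces in polynomial time to \FECI{} on $G$ (Theorem~\ref{thm:main}). The reduction chooses the weights and leaves the graph unchanged. Thus \FECI{} is \sharpP-hard on every efficiently constructible family with exponentially many paths (Corollary~\ref{cor:hard}).
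\item \ECI{} is solvable in time $\sqrt{N(G)}\cdot|I|^{\Oh(1)}$ (Theorem~\ref{thm:sqrt}). Up to polynomial factors, this improves the running time of~\cite{DFI} from $2^k$ to $2^{k/2}$ for a feedback edge set of size $k$, and from $k^kn^{2k}$ to $n^k$ for a feedback vertex set of size~$k$ (Corollary~\ref{cor:par}).
\end{itemize}
These results are unconditional. Under assumptions on the circuit complexity of counting knapsack solutions with $k$ items, they classify all classes of task graphs, with no closure property required.
\begin{itemize}
\item Suppose that circuits of size $2^{k^{\Omega(1)}}$ are needed. Then \ECI{} is \sharpP-hard on a class, under non-uniform reductions, exactly when the largest number of paths among its graphs with at most $n$ vertices is $2^{n^{\Omega(1)}}$ (Theorem~\ref{thm:sharp}).
\item Suppose that size $2^{\Omega(k)}$ is needed. Then \ECI{} needs circuits of size $N(G)^{\Omega(1)}$ on each individual graph $G$, and it is polynomial on a class exactly when the class has polynomially many paths (Theorem~\ref{thm:equiv} and Corollary~\ref{cor:poly}). For \FECI{} and circuits, both conclusions are equivalent to the assumption.
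\end{itemize}

One cannot prove Theorem~\ref{thm:main} by finding a subdivided chain of diamonds in $G$. Consider $r$ subtasks that may be done in any order. The task graph is the lattice of subsets, with $n=2^r$ vertices and $r!$ paths. Each path has only $\log n$ arcs, so a chain of diamonds holds at most $\log n$ items, and such a knapsack is solved in polynomial time by brute force. Our theorem places $\Omega(\log n\log\log n)$ items in this graph. It rests on a combinatorial result (Theorem~\ref{thm:cube}), proved in two steps. We first keep $N(G)^{1/8}$ of the paths in a subgraph where equations like Alice's do not arise. We then find a further subgraph whose paths encode every subset of $\Omega(\log N(G))$ items exactly once.

\medskip\noindent\textbf{Related Work.}
The closest work is~\cite{DFI}. Besides the results quoted above, it gives a pseudo-polynomial algorithm for \ECI, and proves $\mathsf{W}[1]$-hardness for the parameters vertex cover and feedback vertex set. Belova et al.~\cite{BDFGI,BDIS} later studied structural parameters for a different problem, in which a principal edits the graph to guide the agent through prescribed tasks.

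Without present bias, Mihal\'ak, \v{S}r\'amek, and Widmayer~\cite{MSW} proved that counting paths of bounded length in an acyclic graph is \sharpP-complete, also on a chain of gadgets, and gave an approximation scheme. Haase and Kiefer~\cite{HK} proved $\mathsf{PP}$-completeness of the budget problem for acyclic Markov chains. Burckel~\cite{Burckel} showed that finding a path of given weight is $\mathsf{NP}$-complete on acyclic tournaments. Like our Lemma~\ref{lem:weights}, that proof shifts weights by large multiples of positions in a topological order. In asking for hardness on every class of graphs we follow Marx~\cite{Marx} and Chandrasekaran, Srebro, and Harsha~\cite{CSH}. They did so for constraint satisfaction and for graphical models, where the governing quantity is treewidth.

Lower bounds of this kind have usually assumed the Exponential Time Hypothesis. Refutations of it and of its counting version were announced in 2026, see~\cite{SH}, and we use neither. The $2^{k/2}$ bound of Horowitz and Sahni~\cite{HS} for \textsc{Subset Sum} has also been improved~\cite{LY,OAI}, but all algorithms known to us still take time $2^{\Omega(k)}$ in the worst case.

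We borrow several techniques. Theorem~\ref{thm:sqrt} is the meet-in-the-middle method of~\cite{HS}, applied along a suitable cut. Lemma~\ref{lem:cube} groups vertices by the logarithm of their number of paths, as in the decomposition of Ganardi, Je\.z, and Lohrey~\cite{GJL}. Its labels come from the classical construction of prefix codes behind Kraft's inequality, and resemble the path numbering of Ball and Larus~\cite{BL}.

\section{Cubes in task graphs}\label{sec:cube}

This section is purely combinatorial. A \emph{task subgraph} of $G$ is a subgraph that is a task graph with the same $s$ and~$t$. We write $[k]=\{0,\dots,k-1\}$.

The \emph{split graph} of a task graph $H$ is the undirected bipartite graph with two vertices $v^+,v^-$ for each vertex $v$ of $H$, and an edge $u^+v^-$ for each arc $uv$. We call $H$ \emph{free} if its split graph is a forest. A free graph on at most $n$ vertices has fewer than $2n$ arcs. Alice's graph is not free, because the arcs $a_ib_j$ give a cycle in its split graph.

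A \emph{$k$-cube} is a task graph whose arcs are labeled by subsets of $[k]$ so that
\begin{itemize}
\item the labels along each $s$-$t$ path are pairwise disjoint, and
\item each subset of $[k]$ is the union of the labels along exactly one $s$-$t$ path.
\end{itemize}

\begin{theorem}\label{thm:cube}
Given a task graph $G$, one can find in polynomial time task subgraphs $Q\subseteq H\subseteq G$ and labels on $Q$ such that $H$ is free, the out-degree in $H$ of each of its vertices other than $t$ is a power of two, and $Q$ is a $k$-cube with $k\ge\frac1{96}\log N(G)$.
\end{theorem}

We will build a free subgraph one vertex at a time. The first lemma decides which arcs entering a vertex to keep. For numbers $F_v$ and a set $Y$ of indices, we write $F(Y)=\sum_{v\in Y}F_v$.

\begin{lemma}\label{lem:local}
Let $J$ be a finite set. For $v\in J$, let $F_v\ge0$ be an integer and let $q_v\ge1$ be given by the rational number $q_v^4$. One can find in polynomial time sets $Z\subseteq Y\subseteq J$ with $|Y\setminus Z|\le1$ and
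\[
F(Y)^2\ \ge\ \loss_J(Z):=\sum_{v\in Z}F_v^2\,q_v+\sum_{v\in J\setminus Z}F_v^2\,q_v^{-3}.
\]
\end{lemma}

\begin{proof}
We use induction on $|J|$. The case $J=\emptyset$ is trivial. Note that $\loss_J(\emptyset)\le\loss_J(Z)$ for every $Z$.

Suppose first that $q_v\le2$ for some $v$. Let $Y',Z'$ be the sets for $J'=J\setminus\{v\}$, and put $g=F(Y')$. If $2g\ge(q_v-1)F_v$, we add $v$ to both sets. This works because
\[
(g+F_v)^2\ge g^2+q_vF_v^2\ge\loss_J(Z'\cup\{v\}).
\]
Otherwise we take $Y=\{v\}$ and $Z=\emptyset$. Since $\loss_{J'}(\emptyset)\le g^2$, we have
\[
\loss_J(\emptyset)\le F_v^2q_v^{-3}+g^2\le F_v^2\Big(\frac1{q_v}+\frac{(q_v-1)^2}4\Big)\le F_v^2 .
\]
The last step uses $(q-1)^2/4\le (q-1)/q$ for $1\le q\le2$.

Suppose now that $q_v>2$ for all $v$. Split $J$ into the sets $J_i=\{v: 2^i<q_v\le2^{i+1}\}$ for $i\ge1$. Put $f=\max_vF_v$ and $\mu=\max_i2^{-i}F(J_i)$. Then $\sum_{v\in J_i}F_v^2\le2^if\mu$, and therefore
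\[
\loss_J(\emptyset)\le\sum_{i\ge1}8^{-i}\,2^if\mu=\frac{f\mu}3 .
\]
If $\mu\le3f$, we take $Z=\emptyset$ and $Y=\{v\}$ with $F_v=f$. If $\mu>3f$, we take $Y=Z=J_i$ for an index $i$ attaining $\mu$. Then
\[
\loss_J(J_i)\le\frac{f\mu}3+2^{i+1}\cdot2^if\mu\le3\cdot4^if\mu\le4^i\mu^2=F(J_i)^2 .
\]
Every test made above compares some $q_v$ with a rational number, and can be done exactly by taking fourth powers. So the construction takes polynomial time.
\end{proof}

\begin{lemma}\label{lem:free}
Given a task graph $G$, one can find in polynomial time a free task subgraph with at least $N(G)^{1/8}$ paths from $s$ to $t$.
\end{lemma}

\begin{proof}
We process the vertices in topological order, and at each of them we choose which entering arcs to keep. A processed vertex is either \emph{open} or \emph{closed}. After a vertex has been closed, no further arc leaving it is kept. At the start only $s$ is processed, and it is open.

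For a processed vertex $v$, let $F_v$ be the number of $s$-$v$ paths made of kept arcs. This number does not change later. Let $R(v)$ be the sum of $N_G(x,t)$ over the unprocessed out-neighbors $x$ of $v$ in $G$, with the exception that $R(t)=1$. We make sure that the potential
\[
\Phi=\sum_{v\text{ open}}F_v^2\,R(v)^{1/4}
\]
never decreases.

Let $u$ be the next vertex, let $m=N_G(u,t)$, and let $J$ be the set of open in-neighbors of $u$. For $v\in J$ put $q_v=(R(v)/m)^{1/4}\ge1$, and take $Y,Z$ from Lemma~\ref{lem:local}. We keep the arcs $vu$ with $v\in Y$, close the vertices of $Z$, and declare $u$ open.

The vertex $u$ adds $m^{1/4}F(Y)^2$ to $\Phi$. Closing $v\in Z$ removes the term $m^{1/4}F_v^2q_v$. For $v\in J\setminus Z$, the value $R(v)$ drops by $m$. Since $x^{1/4}\ge x$ on $[0,1]$, the term of $v$ drops by
\[
m^{1/4}F_v^2\,q_v\big(1-(1-q_v^{-4})^{1/4}\big)\le m^{1/4}F_v^2\,q_v^{-3}.
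\]
No other term changes. Hence $\Phi$ grows by at least $m^{1/4}(F(Y)^2-\loss_J(Z))\ge0$. We have $\Phi=N(G)^{1/4}$ at the start and $\Phi=F_t^2$ at the end, so $F_t\ge N(G)^{1/8}$.

Suppose that the kept arcs give a cycle in the split graph. Among the vertices $u^-$ on this cycle, take the one for which $u$ was processed first. The cycle contains two kept arcs entering $u$. As $|Y\setminus Z|\le1$, the tail $v$ of one of them was closed when $u$ was processed. The other edge of the cycle at $v^+$ is a kept arc from $v$ to a vertex processed after $u$, a contradiction. Thus the union of the kept $s$-$t$ paths is the required subgraph.
\end{proof}

\begin{lemma}\label{lem:cube}
Given a task graph $H$, one can find in polynomial time a task subgraph and labels that make it a $k$-cube with $k\ge\frac16\log N(H)$.
\end{lemma}

\begin{proof}
Put $N=N(H)$, $L=\lfloor\log N\rfloor$, and $f(v)=N_H(s,v)$. The \emph{level} of $v$ is $\lfloor\log f(v)\rfloor\in\{0,\dots,L\}$. For the accounting we add a vertex $s_0$ of level $-1$ with $f(s_0)=1$, and an arc $s_0s$. Then for every $v\in V(H)$, the value $f(v)$ is the sum of $f$ over the in-neighbors of $v$. So levels do not decrease along arcs, and a vertex has at most one in-neighbor on its own level. Each level therefore induces a disjoint union of trees directed away from their roots. Let $\cT[u]$ be the path from the root of the tree containing $u$ to $u$. Expanding $f(u)$ along this path gives
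\begin{equation}\label{eq:enter}
f(u)=\sum_{\substack{\text{arcs }xy:\ y\in\cT[u],\\ x\text{ on a lower level than }u}} f(x).
\end{equation}

We process the levels from $L$ down to $0$. On each level we select and label some arcs whose tails lie on it. We also declare some of its vertices $v$ to be \emph{ports} and give them a \emph{rank} $r(v)$. We maintain the invariant that for each port $v$, the $v$-$t$ paths made of selected arcs satisfy the two conditions of an $r(v)$-cube with start $v$. Processing lower levels does not affect these paths. After level $i$ has been processed, we put
\[
\Psi_i=\sum_{\substack{\text{arcs }xy:\ x\text{ has level}<i,\\ y\text{ is a port of level}\ge i}}f(x)\,16^{r(y)} .
\]

On level $L$ we select the arcs of $\cT[t]$ with empty labels, and make its vertices ports of rank $0$. By~\eqref{eq:enter}, $\Psi_L=N$.

Now let $\cT$ be a tree on a level $i<L$, with root $\rho$. An \emph{exit} of $\cT$ is an arc from $\cT$ to a port on a higher level. If there is no exit, we do nothing. Otherwise, let $u_1v_1,u_2v_2,\dots$ be the exits, ordered so that the numbers $r_j=r(v_j)$ do not increase. Define the integer $m$ by
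\[
2^m\le\sum_j2^{r_j}<2^{m+1}.
\]
In passing from $\Psi_{i+1}$ to $\Psi_i$, the tree $\cT$ loses the terms of its exits, whose sum is $\Lambda=\sum_jf(u_j)16^{r_j}$. It gains the terms of the arcs from lower levels into its ports. We show that it can gain at least $\frac45\Lambda$. Recall that the values of $f$ on $\cT$ are within a factor of two of each other.

\smallskip\noindent\emph{Case 1: $r_1<m$.}
Put $o_j=\sum_{l<j}2^{r_l}$. Both $o_j$ and $2^m$ are multiples of $2^{r_j}$, so $o_j<2^m$ implies $o_j+2^{r_j}\le2^m$. Hence the intervals $[o_j,o_j+2^{r_j})$ with $o_j<2^m$ partition $[0,2^m)$. We select the corresponding exits, and label the $j$-th exit by the set of positions of the ones in the binary expansion of $o_j$. This label is disjoint from $[r_j]$. We also select all arcs of $\cT$, with empty labels. The only port of $\cT$ is $\rho$, and its rank is $m$.

Identify a set $A$ with the integer $\sum_{a\in A}2^a$. Then the selected $\rho$-$t$ paths through the $j$-th exit produce each integer of the $j$-th interval exactly once, so the invariant holds. By~\eqref{eq:enter} the gain is $f(\rho)16^m$, while
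\[
\Lambda\le2f(\rho)\cdot8^{m-1}\sum_j2^{r_j}\le\tfrac12f(\rho)16^m .
\]

\noindent\emph{Case 2: $r_1=m$.}
We select $u_1v_1$ and the arcs of $\cT[u_1]$, all with empty labels, and make every vertex of $\cT[u_1]$ a port of rank $m$. The invariant is inherited from $v_1$. By~\eqref{eq:enter} the gain is $f(u_1)16^m$. We have $\sum_{j>1}2^{r_j}<2^m$, so $r_j\le m-1$ for $j>1$, and
\[
\Lambda\le f(u_1)16^m+2f(u_1)\cdot8^{m-1}\cdot2^m=\tfrac54f(u_1)16^m .
\]

Arcs that jump over level $i$ contribute equally to $\Psi_{i+1}$ and $\Psi_i$. Hence $\Psi_i\ge\frac45\Psi_{i+1}$. Since $(8/5)^3>4$, we get
\[
\Psi_0\ge(4/5)^LN\ge(8/5)^{\log N}\ge N^{2/3}.
\]
Only the arc $s_0s$ can contribute to $\Psi_0$. So $s$ is a port and $16^{r(s)}\ge N^{2/3}$, that is, $r(s)\ge\frac16\log N$. The union of the selected $s$-$t$ paths is the required cube. By the invariant all ranks are at most $\log N$, so the construction takes polynomial time.
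\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $H_0$ be the subgraph from Lemma~\ref{lem:free}. Consider a vertex $u\ne t$ of out-degree $\Delta$ in $H_0$, and let $x_1\ge\dots\ge x_\Delta$ be the values $N_{H_0}(v,t)$ of its out-neighbors $v$. We keep the arcs to the first $D=2^{\lfloor\log\Delta\rfloor}$ of them. Since $\Delta-D\le D-1$,
\[
\Big(\sum_{i\le D}\sqrt{x_i}\Big)^2\ge\sum_{i\le D}x_i+D(D-1)x_D\ge\sum_{i\le\Delta}x_i=N_{H_0}(u,t).
\]
By induction in reverse topological order, each vertex $u$ retains at least $\sqrt{N_{H_0}(u,t)}$ paths to $t$. We delete the vertices that are no longer reachable from $s$, which leaves the other out-degrees unchanged. The result is a free task subgraph $H$ with $N(H)\ge N(G)^{1/16}$. Lemma~\ref{lem:cube}, applied to $H$, gives $Q$.
\end{proof}

\section{Estimating the cost of irrationality on a prescribed graph}\label{sec:hard}

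We now reduce the following problem to \FECI{} on an arbitrary task graph.

\defproblem{\KS}{Non-negative integers $z_0,\dots,z_{k-1}$ (the items) and $T$.}{Count the sets $A\subseteq[k]$ with $\sum_{i\in A}z_i\le T$.}

This problem is \sharpP-hard, see~\cite{Dyer}. The number of equal partitions, which is the starting point of~\cite{DFI}, is obtained from two such counts.

First we show that on a free subgraph the agent can be made to pay any prescribed arc lengths, up to scaling and a term with few possible values. For a function $\ell$ on arcs, $\ell(P)$ denotes its sum along the path $P$. We write $\beta=g/(g+b)$ with fixed positive integers $g$ and $b$.

\begin{lemma}\label{lem:weights}
Let $H$ be a free task subgraph of $G$, let $\ell\colon E(H)\to\mathbb Z_{\ge0}$, and let $B>4n\sum_e\ell(e)$ be an integer. One can compute in polynomial time a positive integer $c_0$ and positive integer weights $w=\Oh(n^2B)$ on $E(G)$ such that
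\begin{itemize}
\item[(a)] an arc leaving a vertex of $H$ is admissible if and only if it belongs to $H$, and
\item[(b)] every $s$-$t$ path $P$ of $H$ has weight $w(P)=c_0+b\,(B\,j(P)+\ell(P))$ for some $j(P)\in\{0,\dots,n^2\}$.
\end{itemize}
\end{lemma}

\begin{proof}
For a function on vertices, its sum along a path to $t$ will always omit $t$.

We first move $\ell$ to the vertices. Root each tree of the split graph and give the root the value $0$. Moving away from the roots, choose integers $\alpha$ so that $\alpha(u^+)+\alpha(v^-)=\ell(uv)$ for every arc of $H$. All these integers have absolute value at most $\sum_e\ell(e)$. Put $a(s)=\alpha(s^+)+\alpha(t^-)$, and $a(u)=\alpha(u^+)+\alpha(u^-)$ for $u\ne s,t$. Then $a(P)=\ell(P)$ for every $s$-$t$ path $P$ of $H$, and $\sum_u|a(u)|<B/2$.

Next we add a term that will make all weights positive. Number the vertices of $H$ by $\pi=0,1,\dots$ in reverse topological order, so that $\pi(t)=0$. For $u\ne t$ put
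\[
j(u)=\pi(u)-\min_{uv\in E(H)}\pi(v)\in\{1,\dots,n\},\qquad c(u)=B\,j(u)+a(u)>0 .
\]
By induction on $\pi(u)$, the minimum of $j(P)$ over the $u$-$t$ paths of $H$ is $\pi(u)$. Let $D(u)$ be the minimum of $c(P)$ over the same paths, with $D(t)=0$. Then $|D(u)-B\pi(u)|<B/2$, so $D(u)>D(v)$ for every arc $uv$ of $H$. We define
\[
w(uv)=b\,c(u)+g\,(D(u)-D(v))>0\qquad\text{for }uv\in E(H),
\]
and give every other arc of $G$ the weight $1+\sum_{e\in E(H)}w(e)$. The weights on $H$ are $\Oh(nB)$, and $H$ has fewer than $2n$ arcs. So all weights are $\Oh(n^2B)$.

For a $u$-$t$ path $P$ of $H$, the sum telescopes to $w(P)=b\,c(P)+gD(u)$. With $u=s$ this is (b), for $c_0=gD(s)$. An arc outside $H$ weighs more than all of $H$. Hence it lies on no shortest path from a vertex of $H$ to $t$, and it is not admissible at such a vertex. It follows that $d(u,t)=(b+g)D(u)$ for all $u\in V(H)$. The perceived cost of an arc $uv$ of $H$ is therefore
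\[
w(uv)+gD(v)=b\,c(u)+gD(u).
\]
This does not depend on $v$, which proves (a).
\end{proof}

\begin{theorem}\label{thm:main}
Fix a rational $\beta\in(0,1)$. There is a deterministic polynomial-time algorithm that takes a task graph $G$ and an instance of \KS{} with $k\le\frac1{96}\log N(G)$ items, builds a fair model on $G$, and computes the number of knapsack solutions from $\Oh(n^3)$ values $\Pr(X_\beta\le W)$ of this model.

At every vertex other than $t$ that the agent can reach, the number of admissible arcs is a power of two. If the input numbers have at most $\lambda$ bits, then the weights and the thresholds $W$ have $\Oh(\lambda+\log n)$ bits.
\end{theorem}

\begin{proof}
Take $H$ and a $k'$-cube $Q$ from Theorem~\ref{thm:cube}, so that $k\le k'\le n$. We add $k'-k$ items of size $T+1$, which does not change the number of solutions. For an arc $e$ of $Q$, let $z(e)$ be the total size of the items in its label. For the other arcs of $H$, put $z(e)=T+1$. By the definition of a cube, the solutions correspond bijectively to the $s$-$t$ paths $P$ of $H$ with $z(P)\le T$.

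These paths need not be equally likely, so we record the probability of a path in its cost. For an arc $uv$ of $H$, let $h(uv)$ be the logarithm of the out-degree of $u$ in $H$. This is an integer, and $0\le h(P)\le|E(H)|<2n$. Put
\[
U=1+T+\sum_{e\in E(H)}z(e),\qquad \ell=Uh+z,\qquad B=4n\Big(U+\sum_{e\in E(H)}\ell(e)\Big),
\]
and consider the fair model with the weights of Lemma~\ref{lem:weights}. By (a), the agent stays in $H$ and follows each of its $s$-$t$ paths $P$ with probability $2^{-h(P)}$. By (b),
\[
w(P)=c_0+b\,\big(B\,j(P)+U\,h(P)+z(P)\big).
\]
For integers $0\le j\le n^2$ and $0\le h<2n$, put $y_{j,h}=c_0+b(Bj+Uh)$. Both $z(P)$ and $T$ are smaller than $U$, and $2nU\le B$. Hence $y_{j,h}\le w(P)\le y_{j,h}+bT$ holds if and only if $j(P)=j$, $h(P)=h$, and $z(P)\le T$. So the number of solutions is
\[
\sum_{j=0}^{n^2}\ \sum_{h=0}^{2n-1}2^h\left(\Pr\Big(X_\beta\le\frac{y_{j,h}+bT}{d(s,t)}\Big)-\Pr\Big(X_\beta\le\frac{y_{j,h}-1}{d(s,t)}\Big)\right).
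\]
Finally, $B\le2^\lambda n^{\Oh(1)}$, which gives the bound on the number of bits.
\end{proof}

\begin{corollary}\label{cor:hard}
Let $G_1,G_2,\dots$ be task graphs such that $G_i$ is computable in time polynomial in $i$, and $N(G_i)\ge2^{i^\varepsilon}$ for some $\varepsilon>0$ and all large $i$. Then \FECI{} restricted to these graphs is \sharpP-hard under polynomial-time Turing reductions.
\end{corollary}

\begin{proof}
For a large number $k$ of items, apply Theorem~\ref{thm:main} to $G_i$ with $i=\lceil(96k)^{1/\varepsilon}\rceil$.
\end{proof}

For chains of diamonds this is the theorem of~\cite{DFI}. Other examples are acyclic tournaments and square grids directed from one corner to the opposite one.

\section{Faster exact and parameterized algorithms}\label{sec:alg}

The number of paths also bounds the complexity from above. In this section $p$ and $\beta$ are arbitrary.

\begin{theorem}\label{thm:sqrt}
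\ECI{} is solvable in time $\sqrt{N(G)}\cdot|I|^{\Oh(1)}$.
\end{theorem}

\begin{proof}
Let $N=N(G)$. We may assume that $N>1$. The set $A=\{v:N_G(v,t)>\sqrt N\}$ contains $s$ but not $t$. Since $N_G(v,t)$ does not increase along arcs, every $s$-$t$ path has exactly one arc $uv$ with $u\in A$ and $v\notin A$.

Fix such an arc. We have $N_G(v,t)\le\sqrt N$. Also $N_G(s,u)<\sqrt N$, because $N_G(s,u)N_G(u,t)\le N$. We list the $s$-$u$ paths and the $v$-$t$ paths, each with its weight and the product of its transition probabilities. Searching backwards from $u$ and forwards from $v$ takes polynomial time per path. We sort the second list by weight and compute the prefix sums of its probabilities. For each $s$-$u$ path $P$, a binary search gives the total probability of the $v$-$t$ paths of weight at most $W d(s,t)-w(P)-w(uv)$. We multiply it by $p(u,v)$ and by the probability of $P$.

The sum of these products over all $P$ and all arcs $uv$ leaving $A$ is $\Pr(X_\beta\le W)$. The product of the denominators of $p$ is a common denominator for all probabilities computed, so they have polynomially many bits.
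\end{proof}

Let $\fes(G)$, $\vc(G)$, and $\fvs(G)$ be the smallest sizes of a feedback edge set, a vertex cover, and a feedback vertex set of the underlying undirected graph.

\begin{corollary}\label{cor:par}
\ECI{} is solvable in time $\min\{2^{\fes(G)/2},\,n^{\vc(G)/2},\,n^{\fvs(G)}\}\cdot|I|^{\Oh(1)}$.
\end{corollary}

\begin{proof}
It suffices to bound $N(G)$. The bound $N(G)\le2^{\fes(G)}$ is~\cite[Lemma~3]{DFI}.

Given an $s$-$t$ path, record for each vertex of a vertex cover its successor on the path, or that it has none. These records determine the vertex set of the path, and hence the path. So $N(G)\le n^{\vc(G)}$.

For each vertex of a feedback vertex set, record its predecessor and successor on the path, or that it is not visited. The visited vertices appear in topological order, so the records determine the ends of the subpaths that avoid the set. These subpaths lie in a forest and are determined by their ends. So $N(G)\le n^{2\fvs(G)}$.
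\end{proof}

\section{Complexity of ECI on classes of graphs}\label{sec:classes}

Let $\cG$ be any class of task graphs. We write $\ECI(\cG)$ and $\FECI(\cG)$ for the problems in which the graph is promised to lie in $\cG$. Let $N_\cG(n)$ be the largest $N(G)$ over the graphs of $\cG$ with at most $n$ vertices, or $1$ if there are none.

The graphs of an arbitrary class may be hard to find, so we work non-uniformly, as in~\cite{CSH}. A \emph{non-uniform reduction} is a polynomial-time Turing reduction that respects the promise and receives polynomially long advice depending only on the input length. We use the standard fact that a computation of $\tau$ steps is simulated by a Boolean circuit of size $\tau^{\Oh(1)}$. Let $K(k)$ be the smallest size of a circuit solving \KS{} with $k$ items and numbers of $k^4$ bits.

\begin{theorem}\label{thm:sharp}
If $N_\cG(n)\ge2^{n^\varepsilon}$ for some $\varepsilon>0$ and all large $n$, then $\FECI(\cG)$ is \sharpP-hard under non-uniform reductions. If $K(k)\ge2^{k^\sigma}$ for some $\sigma>0$ and all large $k$, then for no other class is $\ECI(\cG)$ \sharpP-hard under such reductions.
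\end{theorem}

\begin{proof}
For the first claim, the advice for inputs of length $m$ is a graph of $\cG$ with $m^{\Oh(1)}$ vertices and at least $2^{96m}$ paths. We then apply Theorem~\ref{thm:main}.

For the second claim, suppose that $\cG$ violates the condition and that \KS{} reduces to $\ECI(\cG)$. For some constant $a$ and all large $k$, the reduction takes at most $k^a$ steps on the instances defining $K(k)$. There are infinitely many $n$ with $\log N_\cG(n)<n^{\sigma/(2a)}$. For such an $n$ and $k=\lfloor n^{1/a}\rfloor$, every query has at most $n$ vertices, and Theorem~\ref{thm:sqrt} answers it in time $2^{\Oh(k^{\sigma/2})}$. Hence $K(k)\le2^{\Oh(k^{\sigma/2})}$ for infinitely many $k$, a contradiction.
\end{proof}

To locate the boundary of polynomial time we need the full $\Omega(\log N(G))$ items of Theorem~\ref{thm:main}. Let $\size(G)$ be the smallest size of a circuit solving \FECI{} on the fixed graph $G$, for weights and thresholds of at most $n^5$ bits. Input gates count towards the size, so $\size(G)\ge n$.

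\begin{theorem}\label{thm:equiv}
The following statements are equivalent.
\begin{itemize}
\item[(i)] There is $\sigma>0$ such that $K(k)\ge2^{\sigma k}$ for all large $k$.
\item[(ii)] There is $\delta>0$ such that $\size(G)\ge N(G)^\delta$ for every task graph $G$ with $N(G)$ large enough.
\item[(iii)] For every class $\cG$, if $\FECI(\cG)$ has polynomial-size circuits, then $N_\cG(n)=n^{\Oh(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Let $N(G)$ be large, so that $n$ is large too, and put $k=\lfloor\frac1{96}\log N(G)\rfloor\le n$. On the instances defining $K(k)$, the reduction of Theorem~\ref{thm:main} produces numbers of $\Oh(n^4)\le n^5$ bits. We hard-wire $G$ into the reduction and answer its queries with a smallest circuit for $G$. This gives
\[
2^{\sigma k}\le K(k)\le(n\cdot\size(G))^{\Oh(1)}\le\size(G)^{\Oh(1)},
\]
with constants independent of $G$. So (ii) holds.

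Assume (ii). Polynomial-size circuits for $\FECI(\cG)$ give $\size(G)\le n^{\Oh(1)}$ for all $G\in\cG$, and (iii) follows.

Finally, suppose that (i) fails. Then there are $k_1<k_2<\cdots$ with $K(k_i)\le2^{k_i/i}$, and we may take $k_1$ large. Let $G_i$ be a chain of $k_i$ diamonds followed by a path of $\lceil2^{k_i/i}\rceil$ arcs. It has $2^{o(k_i)}$ vertices and $2^{k_i}$ paths. So $N_\cG$ is not polynomially bounded for $\cG=\{G_1,G_2,\dots\}$.

In a fair model on $G_i$, the agent has one admissible way through a diamond, or takes each of the two with probability $1/2$. Hence $C_\beta$ is distributed as $c+\sum_{l\in[k_i]}z_l\xi_l$, where the $\xi_l$ are independent uniform bits. The integers $c$ and $z_l\ge0$ are computable in polynomial time, and $z_l=0$ for a diamond without a tie. Put $T=\lfloor Wd(s,t)\rfloor-c$. The answer is $0$ if $T<0$. Otherwise it is $2^{-k_i}$ times the number of solutions of the knapsack $(z,T)$.

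We shorten the numbers with the theorem of Frank and Tardos~\cite{FT}. Given $x\in\mathbb Q^r$, it finds in polynomial time a vector $x'\in\mathbb Z^r$ with entries of $\Oh(r^3)$ bits such that $x\cdot y$ and $x'\cdot y$ have the same sign for all $y\in\{-1,0,1\}^r$. Applied to $(z,T)$, this gives a knapsack with the same solutions and with non-negative numbers of at most $k_i^4$ bits. It is solved by a circuit of size $K(k_i)\le|V(G_i)|$. For inputs of length $m$ we need these circuits only for the at most $m$ graphs $G_i$ with at most $m$ vertices. So $\FECI(\cG)$ has polynomial-size circuits, and (iii) fails.
\end{proof}

\begin{corollary}\label{cor:poly}
Assume statement (i) of Theorem~\ref{thm:equiv}.
\begin{itemize}
\item[(a)] For every class $\cG$, the problem $\ECI(\cG)$ is solvable in polynomial time if and only if $N_\cG(n)=n^{\Oh(1)}$.
\item[(b)] For every parameter $\kappa$ of task graphs, \ECI{} is solvable in time $f(\kappa(G))\,|I|^{\Oh(1)}$ for some function $f$ if and only if $N(G)\le f'(\kappa(G))\,n^{\Oh(1)}$ for some function $f'$ and all $G$.
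\end{itemize}
\end{corollary}

\begin{proof}
Both algorithms come from Theorem~\ref{thm:sqrt}. The converse in (a) follows from (iii). In (b), such an algorithm gives $\size(G)\le(f(\kappa(G))\,n)^{\Oh(1)}$, and we apply (ii).
\end{proof}

\begin{remark}
For the lattices of subsets from the introduction, $N(G)=n^{\Theta(\log\log n)}$. So \ECI{} is solvable on them in time $n^{\Oh(\log\log n)}|I|^{\Oh(1)}$. Under (i), the exponent $\Oh(\log\log n)$ cannot be replaced by $o(\log\log n)$, and on this class the problem is neither polynomial nor \sharpP-hard.
\end{remark}

\section{Conclusion}

We have shown that the hardness of the cost of irrationality needs no special shape of the task graph, only many paths. Two questions remain open.

The first concerns the constants. We have not optimized the factor $1/96$ in Theorem~\ref{thm:cube}. What are the best constants in Lemmas~\ref{lem:free} and~\ref{lem:cube}?

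The second concerns the exponent $1/2$ in Theorem~\ref{thm:sqrt}, which we do not claim to be optimal. In view of the new algorithms for \textsc{Subset Sum}~\cite{LY,OAI}, is there an $\varepsilon>0$ such that \ECI{} is solvable in time $N(G)^{1/2-\varepsilon}|I|^{\Oh(1)}$ on all task graphs?

\end{document}
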